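# On the Existence of Spurious Local Minima for Every GAN with Smooth Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the discriminator, for instance by regularized optimal transport, makes gradient training of Generative Adversarial Networks (GANs) converge to a stationary point. One would like to choose the smoothing so that the only local minimum is the data distribution. We prove that this is impossible in every dimension $d\ge2$. For every GAN objective whose discriminators have nine uniformly bounded derivatives (five if $d\ge6$), either the objective has a wrong global minimizer, or a dense set of data distributions has local minimizers that drop a mode. Neither splitting nor reweighting the generated samples improves these minimizers. The result covers all smooth kernels and integral probability metrics, as well as $f$-GANs with convex discriminator classes. It extends to smooth losses with a nondegenerate Hessian, including the Sinkhorn loss. For kernels and for these losses, gradient flow fails on an open set of targets and initializations. Two bounded derivatives are not enough for the conclusion.

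## 1 Introduction

A GAN trains a generator by moving its samples along the gradient of a discriminator. With Lipschitz discriminators the objective is the Wasserstein distance. As a function of the generated distribution, this distance has no spurious local minima. However, it is non-smooth, and its gradients are hard to estimate. Sanjabi, Ba, Razaviyayn and Lee [1] showed that regularized optimal transport gives a smooth objective, on which stochastic gradient descent reaches approximate stationarity. They also showed that the true generator is stationary for the Sinkhorn loss [2] at every regularization weight. Chu, Minami and Fukumizu [3] later gave general smoothness conditions that yield stationarity.

The goal of training, however, is to learn the data distribution. A natural hope is that a well-designed smooth objective has no other local minimum once the generator is expressive enough. This question is usually studied with infinite data, an optimal discriminator and an unconstrained generator. Training is then a Wasserstein gradient flow, and such flows now underlie one-step generative models [4].

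So far the question has been examined one objective at a time. A counterexample for one objective leaves open that a better kernel, cost or discriminator class would succeed. We give one obstruction that applies to all of them. On a small region, a smooth discriminator is close to a polynomial. In two or more variables, a polynomial can have so many local minima at one level that they determine it, while it is still lower elsewhere. We show that a generator occupying these minima forces the discriminator to be close to that polynomial. The discriminator then holds the generator in place.

### 1.1 Related works and contributions

Arbel et al. [5] studied the flow of the maximum mean discrepancy (MMD) for smooth kernels, and proved convergence under a condition along the trajectory. Global convergence is known for the singular Coulomb kernel [6, 7] and for uniform targets [8]. For energy kernels there is no universal rate [9]. For the Sinkhorn divergence, Feng [10] gives long-time error bounds. Hardion and Lacombe [11] treat Gaussians, and suggest that convergence may hold whenever the initial distribution has a density. Birth–death dynamics [12] add reweighting to improve convergence.

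On the negative side, Arora et al. [13] show that discriminators of bounded capacity assign a small loss to generators with small support. Our theorem also covers discriminators that distinguish every pair of distributions. Spurious minima or stable critical points are known for particular losses, such as the empirical Jensen–Shannon loss [14] and the sliced Wasserstein loss [15]. We know of no earlier result that covers all smooth discriminator classes, or all smooth kernels. Our contributions are the following.

- We prove that every consistent GAN objective with smooth discriminators has mode-dropping local minimizers, for a dense set of data distributions (Theorem 3.1).
- We prove that, for every smooth characteristic kernel, the MMD flow can fail for an open dense set of targets (Corollary 4.1.1).
- We extend the obstruction to smooth losses with a nondegenerate Hessian (Theorem 4.2). For the Sinkhorn divergence, the error can be a constant fraction of the diameter once the regularization exceeds a dimension-free constant (Theorem 4.3).

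Our polynomial is built by perturbing a sum of squares that vanishes on a grid. This idea comes from the constructions of Hilbert and Robinson [16], which seek a nonnegative polynomial, whereas we need a sign change and uniqueness. The polynomial behavior of smooth kernels at small scales is known as the flat limit [17].

## 2 Background

Let $X=[0,1]^d$ with $d\ge2$. Let $\mathcal P(X)$ be the set of probability measures on $X$, with the Wasserstein distance $W_1$. We write $\mathbf p$ for the data distribution, $\mathbf q$ for the latent distribution and $\mu=G(\mathbf q)$ for the generated distribution. Smooth means $C^\infty$. Throughout,
$$
m=\begin{cases}8,&2\le d\le5,\\4,&d\ge6,\end{cases}\qquad \|f\|=\max_{1\le|\alpha|\le m+1}\|\partial^\alpha f\|_{L^\infty(X)} .
$$
A loss $D(\mu,\mathbf p)$ is called *convex* if it is convex in $\mu$ under mixing.

### 2.1 Adversarial losses

Let $\mathcal F$ be a nonempty convex class of smooth functions, with $\mathcal F=-\mathcal F$, that is bounded in $C^{m+1}(X)$. Let $a,b:\mathbb R\to\mathbb R$ be smooth, with $a(u)\le u\le b(u)$ and $a(0)=b(0)=0$. An *adversarial loss* is
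$$
D(\mu,\mathbf p)=\sup_{u\in\mathcal F}\ \int a(u)\,d\mu-\int b(u)\,d\mathbf p. \tag{1}
$$
It is convex, nonnegative and zero at $\mu=\mathbf p$. It is *consistent* if it vanishes only when $\mu=\mathbf p$.

The choice $a(u)=b(u)=u$ gives the integral probability metric (IPM) $\sup_u|\int u\,d(\mu-\mathbf p)|$. Here convexity and symmetry of the class are no restriction, because we may pass to its symmetric convex hull. Examples are MMDs with smooth kernels, high-order Sobolev and Hölder IPMs, and networks with smooth activations and bounded weights. The choice $b(u)=2\log\frac{1+e^u}{2}$, $a(u)=-b(-u)$ gives the original GAN objective, up to normalization. Other choices give $f$-GANs.

Let $\mathcal A$ be the closed convex hull of the pairs $(a\circ u,b\circ u)$ in $C(X)^2$. It is compact by the Arzelà–Ascoli theorem. A *critic* at $(\mu,\mathbf p)$ is the first component $f$ of a pair $(f,f')\in\mathcal A$ that maximizes $\int f\,d\mu-\int f'\,d\mathbf p$. Critics have uniformly bounded $\|f\|$, and they satisfy
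$$
D(\mu',\mathbf p)\ge D(\mu,\mathbf p)+\int f\,d(\mu'-\mu)\quad\text{for all }\mu'. \tag{2}
$$

### 2.2 Regular losses

Fix an integer $s>d/2+m+1$. The Sobolev space $\mathcal H=H^s(X)$ is an algebra contained in $C^{m+1}(X)$, and $\mathcal P(X)$ embeds continuously in $\mathcal H^*$.

A loss is *regular* if, near every pair of probability measures, it extends to a $C^2$ function of two unit-mass elements of $\mathcal H^*$. Its critic is the first variation $f=\partial_\mu D(\mu,\mathbf p)\in\mathcal H$, normalized by $f(0)=0$. This critic is continuous in $(\mu,\mathbf p)$, and it satisfies (2) if $D$ is convex. The squared MMD of a smooth kernel is regular. So is the expectation of any smooth function of two finite mini-batches.

### 2.3 Traps

**Definition 2.1.** A *trap* for $\mathbf p$ is a pair $(\mu,U)$, where $U\subset X$ is open in $\mathbb R^d$, $\operatorname{supp}\mu\subset U$, $\mathbf p(\overline U)<1$, and
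$$
D(\mu,\mathbf p)\le D(\mu',\mathbf p)\quad\text{for every }\mu'\in\mathcal P(\overline U).
$$
For a regular loss, the trap is *stable* if there is a finite union $B\subset U$ of disjoint closed balls, called wells, with two properties. First, $\operatorname{supp}\mu\subset\operatorname{int}B$. Second, the critic of every minimizer of $D(\cdot,\mathbf p)$ over $\mathcal P(B)$ has a positive outward normal derivative on $\partial B$.

A trap misses the data outside $\overline U$, and no moving, splitting or reweighting of samples within $U$ lowers its loss. In particular, suppose that $\theta\mapsto G_\theta$ is continuous in the uniform norm and $G_{\theta^*}(\mathbf q)=\mu$. Then $\theta^*$ is a local minimizer, however many parameters the generator has.

## 3 Spurious minima of the generative objective

An inconsistent loss has a wrong global minimizer. Our main result treats all the remaining adversarial losses.

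**Theorem 3.1.** *Let $d\ge2$ and let $D$ be any consistent adversarial loss. The data distributions that have both a density and a finitely supported trap are dense in $\mathcal P(X)$. Moreover, some $\mathbf p$ with a smooth positive density on a subcube of $X$ has a trap with*
$$
W_1(\mu,\mathbf p)\ge c_0\operatorname{diam}(\operatorname{supp}\mathbf p),
$$
*where $c_0>0$ depends on neither $D$ nor $d$.*

The proof is in Appendix C and has two ingredients. The first is algebraic. Let $K=[-1,4]^d$. We call a polynomial *singular* on a set if the polynomial and its gradient both vanish there.

**Lemma 3.2.** *There are a polynomial $P$ of degree $m$, an open convex set $U$ with $\overline U\subset\operatorname{int}K$, and a finite set $S\subset U$, such that:*

1. *$P>0$ on $\overline U\setminus S$, while $P=0$ and $\nabla^2P\succ0$ on $S$;*
2. *$P(0)<0$;*
3. *every polynomial of degree at most $m$ that is singular on $S$ is a multiple of $P$.*

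See Appendix A for the proof. No such polynomial exists on the line, in any degree, because $\prod_{s\in S}(x-s)^2$ would violate the third property.

The second ingredient isolates the one property of the loss that we use. Fix distinct interior points $z_1,\dots,z_n$ of $X$. For $r>0$, put $K_i=z_i+rK$ and
$$
\Delta_r(\mu,\nu)=\max_{i,\ |\alpha|\le m}\Big|\int_{K_i}\Big(\frac{x-z_i}{r}\Big)^\alpha d(\mu-\nu)\Big| .
$$
Let $\kappa\in(0,1]$ be small enough that these cubes are disjoint and lie in $X$ for $r\le\kappa$. We say that $D$ is *$\kappa$-sensitive* at $z_1,\dots,z_n$ if the following holds for all $r\le\kappa$, all $\mu,\nu\in\mathcal P(\bigcup_iK_i)$ and every critic $f$ at $(\mu,\nu)$:
$$
\Delta_r(\mu,\nu)\ge r/\kappa\quad\Longrightarrow\quad\int f\,d(\mu-\nu)>\kappa\,r^m\Delta_r(\mu,\nu)\,\|f\|. \tag{3}
$$
In words, the critic detects a mismatch of low-order moments about as well as a polynomial of the same norm. The condition does not change when the critic is rescaled.

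**Theorem 3.3.** *Let $D$ be an adversarial or regular loss that is $\kappa$-sensitive at $z_1,\dots,z_n$. Let $w_1,\dots,w_n>0$ sum to one. Assume that (i) $D$ is convex, or (ii) $D$ is regular and $n=1$.*

*There is $\vartheta=\vartheta(d,w)>0$ such that, for every $r\le\vartheta^2\kappa^2$, some $\mathbf p$ with smooth positive density and mass $w_i$ on each $K_i$ has a finitely supported trap $(\mu,U)$ with*
$$
W_1(\mu,\mathbf p)\ge\int\operatorname{dist}(x,U)\,d\mathbf p\ge c_1r\sqrt d. \tag{4}
$$
*In case (i), $c_1>0$ is absolute, and the trap is stable if $D$ is regular and strictly convex. In case (ii), $c_1>0$ depends only on $d$, and the trap is stable.*

The proof is in Appendix B. The idea is to restrict the generator to a scaled copy of $\overline U$, and to choose data whose moments lie just outside the set of attainable moments. At the restricted optimum, the critic approximately defines a supporting hyperplane of that set. By Lemma 3.2, this hyperplane is close to the one defined by $P$. The optimum is therefore supported near $S$, where the restriction is inactive.

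## 4 Failure of first order methods

We now show that stable traps capture the training dynamics. Fix a regular loss and a target $\mathbf p'$. A *training trajectory* is a family of measurable generators $G_t$ with values in $X$ and continuous paths $t\mapsto G_t(\xi)$, such that
$$
\partial_tG_t(\xi)=-\nabla f_t(G_t(\xi))\quad\text{while }G_t(\xi)\in\operatorname{int}X .
$$
Here $\mu_t=G_t(\mathbf q)$, and $f_t$ is the critic at $(\mu_t,\mathbf p')$. At the boundary of $X$ we allow any rule under which $D(\mu_t,\mathbf p')$ is nonincreasing. This includes the Wasserstein gradient flow.

**Theorem 4.1.** *Let $(\mu,U)$ be a stable trap for $\mathbf p$, with wells $B$, and let $\varepsilon>0$. There are neighborhoods $\mathcal N_1$ of $\mu$ and $\mathcal N_2$ of $\mathbf p$ such that, for every $\mathbf p'\in\mathcal N_2$:*

1. *Every training trajectory with $\mu_0\in\mathcal N_1$ satisfies, for all $t$,*
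$$
\mu_t(B)\ge1-\varepsilon,\qquad W_1(\mu_t,\mathbf p')\ge\int\operatorname{dist}(x,U)\,d\mathbf p-\varepsilon .
$$
2. *If also $\mu_0(B)=1$, the same holds under any reweighting $\mathbf q_t\ll\mathbf q$ of the latent distribution that keeps $\mu_t$ continuous and the loss nonincreasing.*
3. *For all large $N$, the function $(x_1,\dots,x_N)\mapsto D(\frac1N\sum_i\delta_{x_i},\mathbf p')$ has a local minimizer with every $x_i\in B$.*

See Appendix D for the proof. Both neighborhoods contain smooth positive densities on $X$, as well as finite data sets.

**Corollary 4.1.1.** *For every smooth characteristic kernel in dimension $d\ge2$, there is an open dense set of targets, each of which has a nonempty open set of initializations from which the MMD flow does not converge to it.*

*Proof.* The MMD is a consistent adversarial loss. By Appendix C, it is sensitive at a dense set of $n$-tuples for every $n$. Its square is regular and strictly convex. For $\mu\ne\nu$, the two losses have the same critics up to positive factors and additive constants. Theorem 3.3(i) thus gives stable traps for a dense set of targets. Take the union of their neighborhoods $\mathcal N_2$, each for a sufficiently small $\varepsilon$. ∎

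For general regular losses, sensitivity follows from a finite-dimensional condition.

**Theorem 4.2.** *Let $D$ be regular, with $\partial_\mu D(\mathbf p,\mathbf p)=0$ for all $\mathbf p$. Suppose that, at some interior point $z$, the Hessian $\partial_\mu^2D(\delta_z,\delta_z)$ is positive definite on the span of the functionals $u\mapsto\partial^\alpha u(z)$, $1\le|\alpha|\le m$. Then $D$ is sensitive at $z$, and hence has stable traps.*

*Both assumptions hold for every regular loss that vanishes on the diagonal and dominates the square of a consistent IPM of the form (1).*

The proof is in Appendix E. It does not use convexity.

### 4.1 Sinkhorn loss: large errors in high dimension

Let $c(x,y)=\frac12|x-y|^2$, and let $d_{c,\lambda}(\mu,\mathbf p)$ be the minimum of $\int c\,d\pi+\lambda\,\mathrm{KL}(\pi\,|\,\mu\otimes\mathbf p)$ over couplings $\pi$. Let $\bar d_{c,\lambda}$ be the transport cost of the optimal coupling. The Sinkhorn loss of [1] is
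$$
L_\lambda(\mu,\mathbf p)=2\bar d_{c,\lambda}(\mu,\mathbf p)-\bar d_{c,\lambda}(\mu,\mu)-\bar d_{c,\lambda}(\mathbf p,\mathbf p).
$$
The Sinkhorn divergence $S_\lambda$ is the same expression with $d_{c,\lambda}$ in place of $\bar d_{c,\lambda}$. The update in [1, Algorithm 2] estimates the gradient of $S_\lambda$, so we treat both losses.

**Theorem 4.3.** *For every $d\ge2$ and $\lambda>0$, both $L_\lambda$ and $S_\lambda$ are regular and have stable traps.*

*There are also absolute constants $\lambda_0,c_2>0$ with the following property. For every $d\ge2$ and $\lambda\ge\lambda_0$, some $\mathbf p$ with a smooth positive density on all of $[0,1]^d$ has a stable trap for $S_\lambda$ with*
$$
\int\operatorname{dist}(x,U)\,d\mathbf p\ge c_2\sqrt d,\qquad\mathbf p(\overline U)\le e^{-c_2d}.
$$

See Appendix F for the proof. Typical costs on the cube have order $d$, so $\lambda_0$ is a vanishing fraction of the cost scale. Initial densities supported in the wells never meet the boundary of $X$. Hence Theorems 4.1 and 4.3 also give a negative answer on $\mathbb R^d$ to the suggestion in [11].

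## 5 The amount of smoothness

Theorem 3.1 fails if only two derivatives are bounded.

**Proposition 5.1.** *Let $\mathcal F$ consist of the smooth functions on $\mathbb R^d$ with $u(0)=0$, $|\nabla u(0)|\le2\sqrt d$ and $\|\nabla^2u\|_{\mathrm{op}}\le1$ everywhere. Its IPM on $X$ is consistent and has no traps.*

The proof is in Appendix G. For $d\ge6$, the least number of bounded derivatives that forces traps is therefore three, four or five.

**Remark 5.1.1.** Our results have the following limits.

- For a fixed general loss, the construction uses small cubes. The error is a fixed fraction of their diameter, but it may be small in absolute terms.
- We do not estimate how often a random initialization is trapped.
- A continuous generator on a connected latent space can only approximate a distribution with several atoms. Theorem 4.1 covers such generators when they are trained in function space.
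- Injected particle noise, regularization that decreases to zero, and regular losses with degenerate Hessians are not covered.

## A Proof of Lemma 3.2

Put $k=m/2$, $\omega(t)=\prod_{j=0}^{k-1}(t-j)$ and $\omega_i=\omega(x_i)$. Define
$$
\Lambda=\{\alpha\in\{0,\dots,k-1\}^d:|\alpha|\le m\},\qquad S_0=\Lambda\setminus\{0\},
$$
$$
P_0=\tfrac12\sum_i\omega_i^2,\qquad R=\prod_{j=1}^m(j-x_1-\dots-x_d).
$$
Then $R=0$ on $S_0$ and $R(0)>0$.

**Step 1: interpolation.** The polynomials $\binom x\alpha=\prod_i\binom{x_i}{\alpha_i}$ with $|\alpha|\le l$ form a basis in degree at most $l$. Those with some $\alpha_i\ge k$ are divisible by $\omega_i$. The matrix $\big(\binom\beta\alpha\big)_{\alpha,\beta\in\Lambda}$ is unitriangular. Hence arbitrary values on $\Lambda$ can be interpolated in degree $m$. Also, a polynomial of degree at most $l\le m$ that vanishes on $\Lambda$ equals $\sum_i\omega_iu_i$ with $\deg u_i\le l-k$.

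After subtracting a multiple of $R$, we see that every $F$ of degree at most $m$ that vanishes on $S_0$ has the form
$$
F=\sum_i\omega_iu_i+\rho R,\qquad\deg u_i\le k,\quad\rho\in\mathbb R. \tag{5}
$$
Define functions on $S_0$ by $g_i=\partial_iR/\omega'(x_i)$. Then (5) gives
$$
\partial_iF/\omega'(x_i)=u_i+\rho g_i\quad\text{on }S_0. \tag{6}
$$

**Step 2: the $g_i$ are linearly independent modulo polynomials of degree at most $k$.** Let $\beta=(3,2,0,\dots,0)$ if $m=8$, and $\beta=(1,1,1,0,\dots,0)$ if $m=4$. Since $|\beta|=k+1$, the mixed difference
$$
\mathcal D_og=\sum_{0\le\gamma\le\beta}(-1)^{|\gamma|}\binom\beta\gamma g(o+\gamma)
$$
annihilates polynomials of degree at most $k$. We take $o$ to be the coordinate vector in the table below, so that all the points $o+\gamma$ lie in $S_0$.

At such a point, $\partial_iR=-(-1)^{|\gamma|}|\gamma|!\,(m-1-|\gamma|)!$. Moreover, $1/\omega'(j)$ is a fixed nonzero multiple of $\chi(j)=(-1)^j\binom{k-1}j$. Thus $(\mathcal D_og_i)_i$ is a nonzero multiple of the vector $v$ given by
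$$
v_i=\mathbb E\,\chi(o_i+\gamma_i),\qquad\Pr(\gamma)\propto\binom\beta\gamma|\gamma|!\,(m-1-|\gamma|)! .
$$
For $m=8$ we have $\chi=(1,-3,3,-1)$. The law of $\gamma_1$ is $(10,6,3,1)/20$, and that of $\gamma_2$ is $(6,3,1)/10$. For $m=4$ we have $\chi=(1,-1)$, and each of $\gamma_1,\gamma_2,\gamma_3$ is uniform on $\{0,1\}$. This gives:

| Dimension | $o$ | $v$ | $\sum_iv_i$ |
|---|---|---|---|
| $d=2$ | $e_2$ | $(0,-1)$ | $-1$ |
| $3\le d\le5$ | $e_3$ | $(0,0,-3,1,\dots,1)$ | $d-6$ |
| $d\ge6$ | $e_4$ | $(0,0,0,-1,1,\dots,1)$ | $d-5$ |

In each row, $v$ is nonconstant and has nonzero sum. Its coordinate permutations therefore span $\mathbb R^d$. Suppose that $\sum_iy_ig_i$ agrees on $S_0$ with a polynomial of degree at most $k$. By symmetry, $y$ is orthogonal to every permutation of $v$, so $y=0$.

**Step 3: polynomials singular on $S_0$.** Let $F$ have degree at most $m$ and be singular on $S_0$. By (6) and Step 2, $\rho=0$ and each $u_i$ vanishes on $S_0$. The identity $\mathcal D_0u_i=0$ then gives $u_i(0)=0$. By Step 1, $u_i$ is a linear combination of the $\omega_j$. Hence
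$$
F=\tfrac12\sum_{i,j}A_{ij}\omega_i\omega_j\quad\text{for a symmetric matrix }A. \tag{7}
$$

**Step 4: perturbation.** Each $s\in S_0$ is a nondegenerate minimum of $P_0$, with Hessian $\operatorname{diag}(\omega'(s_i)^2)$. For polynomials of degree at most $m$ near $P_0$, the corresponding critical point and critical value vary smoothly. At $P_0$, the derivative of the critical value is evaluation at $s$.

By Step 1, the map to the vector of these critical values is a submersion at $P_0$. Its zero set is thus locally a manifold, whose tangent space contains $R$. We obtain a smooth curve
$$
P_\epsilon=P_0-\epsilon R+O(\epsilon^2)
$$
of polynomials that are singular on $S_\epsilon=\{s(\epsilon):s\in S_0\}$, where $s(0)=s$. Differentiating $\nabla P_\epsilon(s(\epsilon))=0$ gives $\omega'(s_j)\dot s_j(0)=g_j(s)$.

Let
$$
U=\{x\in(-\tfrac12,k-\tfrac12)^d:\ \tfrac12<x_1+\dots+x_d<m+\tfrac12\}.
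$$
The zeros of $P_0$ in $\overline U$ are exactly the points of $S_0$, and they lie in $U$. So for small $\epsilon>0$, the pair $(P_\epsilon,S_\epsilon)$ has property 1. It has property 2 because $P_\epsilon(0)=-\epsilon R(0)+O(\epsilon^2)$.

**Step 5: uniqueness.** Suppose that property 3 fails along a sequence $\epsilon\to0$. Fix an inner product on polynomials of degree at most $m$. Choose unit vectors $F_\epsilon\perp P_\epsilon$ that are singular on $S_\epsilon$. A subsequence converges to a unit vector $F\perp P_0$ of the form (7).

Let $\mathcal E_\epsilon$ be the linear map that records values and gradients on $S_\epsilon$. Since $\mathcal E_\epsilon F_\epsilon=0$, the vector $\epsilon^{-1}(\mathcal E_\epsilon-\mathcal E_0)F_\epsilon$ lies in the range of $\mathcal E_0$. So does its limit. Hence some $F_1$ of degree at most $m$ satisfies, for all $s\in S_0$,
$$
F_1(s)=0,\qquad\partial_iF_1(s)=\big(\nabla^2F(s)\dot s(0)\big)_i=\omega'(s_i)\sum_jA_{ij}g_j(s).
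$$
Applying (6) to $F_1$ gives $u_i+\rho g_i=\sum_jA_{ij}g_j$ on $S_0$. By Step 2, $A=\rho I$. Then $F=\rho P_0$, which contradicts that $F$ is a unit vector orthogonal to $P_0$. ∎

## B Proof of Theorem 3.3

**Step 1: a density with the same moments.** Take $P,U,S$ from Lemma 3.2, and let $\bar\mu$ be uniform on $S$. A polynomial of degree at most $m$ that is nonnegative on $K$ and zero on $S$ is singular on $S$. It must therefore be zero, because $P$ changes sign on $K$. Thus $\max_KF>\int F\,d\bar\mu$ for every nonconstant $F$ of degree at most $m$.

It follows that the concave function $F\mapsto\int F\,d\bar\mu-\log\int_Ke^F$, defined modulo constants, tends to $-\infty$ along every ray. It therefore has a maximizer $F$. The probability measure $\bar\nu\propto e^Fdx$ on $K$ has the same moments as $\bar\mu$ through degree $m$.

**Step 2: blocks and copies.** Split the coordinates into $M$ blocks. Use one block in case (ii), or if $d\le11$. Otherwise use blocks of sizes between 6 and 11, for all of which $m=4$. Apply Lemma 3.2 and Step 1 in each block to obtain $P^\ell,U^\ell,S^\ell,\bar\mu^\ell,\bar\nu^\ell$.

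Identify $\bigcup_iK_i$ with $n$ copies of $K$ through the maps $x\mapsto z_i+rx$. From now on, $U$ and $S$ denote the unions over all copies of $\prod_\ell U^\ell$ and $\prod_\ell S^\ell$. The measures $\bar\mu$ and $\bar\nu$ are the corresponding product measures, with weight $w_i$ on copy $i$.

Let $\mathcal V$ be the space of functions that are polynomials of degree at most $m$ on each copy, with a fixed norm $|\cdot|$. Then $\bar\mu$ and $\bar\nu$ agree on $\mathcal V$. For $j=(i,\ell)$, let $P_j$ equal $P^\ell$ on copy $i$ and zero on the other copies. Put $P=\sum_jP_j$. This function has property 1 of Lemma 3.2. We claim that
$$
F\in\mathcal V,\quad F\ge0\text{ on }U,\quad\int F\,d\bar\mu\le0\quad\Longrightarrow\quad F\in\operatorname{span}\{P_j\}. \tag{8}
$$

Such an $F$ is singular on $S$. Work on one copy, and fix all blocks except block $\ell$ at points of their sets $S^{\ell'}$. The resulting polynomial is $y_\ell P^\ell$. The factor $y_\ell$ does not depend on the points chosen, because it is determined by the terms of degree $m$. Hence $F'=F-\sum_\ell y_\ell P^\ell$ vanishes whenever all blocks but one lie in their sets $S^{\ell'}$.

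In each block, choose a basis of polynomials that is compatible with the filtration by degree and contains a basis of the vanishing ideal of $S^\ell$. The remaining basis elements are linearly independent as functions on $S^\ell$. Expand $F'$ in the product basis. Every term has degree at most $m$, and the vanishing just shown eliminates all terms with at most one factor from an ideal.

A nonzero polynomial that vanishes on $S^\ell$ has degree greater than $m/2$, since otherwise its square would contradict Step 1. So terms with two factors from ideals cannot occur either. Thus $F'=0$, which proves (8).

Below, $C$ denotes constants that depend only on $d$ and $w$. We take $\vartheta$ sufficiently small in terms of $d$ and $w$.

**Step 3: the target and a restricted equilibrium.** Let $\mathcal V^-\subset\mathcal V$ consist of the functions of degree less than $m$ on each copy. The $P_j$ are linearly independent modulo $\mathcal V^-$. We can therefore choose $h_j\in\mathcal V$, orthogonal to $\mathcal V^-$ in $L^2(\bar\nu)$, with $\int h_jP_{j'}\,d\bar\nu=\mathbf 1_{j=j'}$. Fix $t_*>0$ such that $t_*\sum_j|h_j(x)|\le\frac12$ for all $x$, and define
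$$
\nu_t=\Big(1-\sum_jt_jh_j\Big)\bar\nu,\qquad T=\Big\{t:\ \sum_jt_j=\vartheta\kappa,\ \ |t_j|\le t_*\Big\}.
$$
For $t\in T$, the measure $\nu_t\ge\bar\nu/2$ has mass $w_i$ on copy $i$, and $\int P_j\,d\nu_t=-t_j$. Let $t^0\in T$ be the point with equal coordinates.

We need $\mu\in\mathcal P(\overline U)$, $t\in T$ and a critic $f$ at $(\mu,\nu_t)$ such that
$$
\int f\,d(\mu-\nu_t)\le\int f\,d(\mu'-\nu_{t'})\quad\text{for all }\mu'\in\mathcal P(\overline U),\ t'\in T. \tag{9}
$$

In case (ii), $T$ is a single point. Every minimizer of $D(\cdot,\nu_t)$ over the compact set $\mathcal P(\overline U)$ satisfies (9), by first-order optimality.

In case (i), all critics lie in a compact convex set $\mathcal C\subset C(X)$. Map $(\mu,t,f)\in\mathcal P(\overline U)\times T\times\mathcal C$ to the product of two sets: the minimizers $(\mu',t')$ of the right side of (9), and the critics at $(\mu,\nu_t)$. This correspondence has nonempty convex values and a closed graph. On a compact convex subset of a locally convex space, such a correspondence has a fixed point [18]. The fixed point satisfies (9). By (2), $\mu$ then minimizes $D(\cdot,\nu_t)$ over $\mathcal P(\overline U)$.

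In both cases we set $\mathbf p=\nu_t$ and $\Delta=\Delta_r(\mu,\mathbf p)$.

**Step 4: the critic is close to a multiple of $P$.** Since $P_j\ge0$ on $\overline U$, we have $t_j\le\int P_j\,d(\mu-\mathbf p)\le C\Delta$. The $t_j$ sum to $\vartheta\kappa>0$, so
$$
\vartheta\kappa\le C\Delta,\qquad\max_j|t_j|\le C\Delta. \tag{10}
$$
As $r\le\vartheta^2\kappa^2$, this gives $\Delta\ge r/\kappa$. Thus (3) applies, and in particular $\|f\|>0$. In the rescaled coordinates, put
$$
g=\frac{f-\min_{\overline U}f}{r^m\|f\|}.
$$
By (9), $g\ge0$ on $\overline U$ and $\int g\,d\mu=0$. Taylor's theorem gives $g=F+e$, where $F\in\mathcal V$, the coefficients of $F$ of degree $m$ are at most one in absolute value, and $\|e\|_{C^2}\le Cr$.

The integrals $\int Fh_j\,d\bar\nu$ involve only those top coefficients, so they are bounded by $C$. By (3) and (9),
$$
\kappa\Delta\le\int g\,d(\mu-\mathbf p)\le\int g\,d(\bar\mu-\nu_{t^0})\le\sum_jt_j^0\int Fh_j\,d\bar\nu+Cr\le C\vartheta\kappa .
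$$
Therefore $\Delta\le C\vartheta$, and (10) shows that $|t_j|<t_*$ for all $j$. The optimality of $t$ in (9) now implies that all the numbers $\int gh_j\,d\bar\nu$ are equal.

We also have
$$
\kappa\Delta\le\int g\,d(\mu-\mathbf p)\le C|F|\Delta+Cr .
$$
By (10), $r/\Delta\le C\vartheta\kappa$. Hence $|F|\ge\kappa/C$ and $r/|F|\le C\vartheta^2$. Next,
$$
\int F\,d\bar\mu=\int F\,d(\bar\nu-\mathbf p)+\int F\,d(\mathbf p-\mu)-\int e\,d\mu\le C|F|\Delta+Cr .
$$
Consequently $\hat F=F/|F|$ satisfies
$$
\hat F\ge-C\vartheta\ \text{ on }\overline U,\qquad\int\hat F\,d\bar\mu\le C\vartheta,\qquad\Big|\int\hat F(h_j-h_{j'})\,d\bar\nu\Big|\le C\vartheta .
$$
By (8), any limit of such unit vectors as $\vartheta\to0$ is a combination of the $P_j$. The third inequality makes its coefficients equal, and the first makes them positive. So the limit is $P/|P|$.

The unit sphere of $\mathcal V$ is compact. Therefore $g/|F|$ is arbitrarily close to $P/|P|$ in $C^2$ once $\vartheta$ is small. This holds uniformly over $D$, $\kappa$, $r$ and all solutions of (9).

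**Step 5: conclusion.** Let $B\subset U$ be a union of disjoint closed balls centered at the points of $S$, on which $\nabla^2P\succ0$. The function $P$ is positive on $\overline U\setminus\operatorname{int}B$, and it has a positive outward derivative on $\partial B$. For small $\vartheta$, $g$ shares these three properties.

Since $g=0$ on $\operatorname{supp}\mu$, this support lies in $\operatorname{int}B$ and has at most one point in each ball. Each of its points is a nondegenerate local minimizer of $f$. Also $\mathbf p(\overline U)<1$, because $\mathbf p\ge\bar\nu/2$. So $(\mu,U)$ is a trap.

Every minimizer over $\mathcal P(B)$ is now a minimizer over $\mathcal P(\overline U)$. In case (ii), Step 4 applies to all of these minimizers. If $D$ is regular and strictly convex, $\mu$ is the only one. In either situation the trap is stable.

Finally, for small $\vartheta$, the point of $\overline U$ nearest to a point of $K_i$ lies in $K_i$. Within one copy,
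$$
\operatorname{dist}\Big(x,\prod_\ell U^\ell\Big)\ge M^{-1/2}\sum_\ell\operatorname{dist}(x^\ell,U^\ell).
$$
Integrate this against $\mathbf p\ge\bar\nu/2$ and undo the rescaling. We get a lower bound of $r\sqrt M$ times a positive constant that depends only on which block sizes occur. In case (i), the sizes are at most 11 and $M\ge d/11$, so $c_1$ is absolute. The first inequality in (4) holds because $\operatorname{dist}(\cdot,U)$ is 1-Lipschitz and vanishes on $\operatorname{supp}\mu$. ∎

## C Proof of Theorem 3.1

Since $a(u)\le u\le b(u)$, we have $D(\mu,\nu)\le\sup_{u\in\mathcal F}\int u\,d(\mu-\nu)$. Consistency therefore implies that no nonzero signed measure annihilates both $\mathcal F$ and the constants.

**Choice of the points.** Let $O_1,\dots,O_n\subset X$ be any open balls. We find $z_i\in O_i$ at which elements of $E=\operatorname{span}\mathcal F$ realize all $n$-tuples of Taylor polynomials of degree at most $m$.

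Suppose that $z_1,\dots,z_{i-1}$ have been chosen. Let $E_i\subset E$ be the subspace of functions whose Taylor polynomials vanish at those points. It has finite codimension. By induction, it suffices to find $z_i\in O_i$ at which the Taylor map on $E_i$ is onto.

If there is no such point, take a point of $O_i$ where the rank of this map is largest. Choose functions in $E_i$ whose Taylor polynomials form a basis of the image there. By maximality, they also give a basis at all nearby points. A smoothly varying unit covector that annihilates this basis defines a differential operator $\mathcal L$ on a ball $O'$. Its coefficients are smooth and never all zero, and $\mathcal Lu=0$ for every $u\in E_i$.

The measures $(\mathcal L^*\zeta)\,dx$, with $\zeta\in C_c^\infty(O')$, annihilate $E_i$. They form an infinite-dimensional space, because $\mathcal L^*$ is nonzero on every open subset of $O'$. Imposing finitely many more linear conditions gives a nonzero measure that annihilates $E$ and the constants. This contradicts consistency.

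**Sensitivity.** The class $\mathcal F$ is convex and symmetric, so its tuples of Taylor polynomials contain a neighborhood of zero. Let $(i,\alpha)$ attain $\Delta_r(\mu,\nu)$. For a fixed $\eta>0$ and every $r\le1$, some $u\in\mathcal F$ has Taylor polynomial $\pm\eta r^{m-|\alpha|}(x-z_i)^\alpha$ at $z_i$, and zero at the other points.

On the cubes, $u=O(r^m)$, and both $a(u)$ and $b(u)$ equal $u+O(r^{2m})$. Choose the sign to match the moment difference. By (2) with $\mu'=\nu$, every critic satisfies
$$
\int f\,d(\mu-\nu)\ge D(\mu,\nu)\ge\eta r^m\Delta_r(\mu,\nu)-O(r^{m+1}),
$$
uniformly in $\mu$ and $\nu$. Since $\|f\|$ is uniformly bounded, (3) holds for small $\kappa$.

**Conclusion.** The measures $\sum_iw_i\delta_{z_i}$ with such points are dense in $\mathcal P(X)$. The targets given by Theorem 3.3(i) converge to these measures as $r\to0$, which proves density. For $n=1$, the support of the target has diameter $5r\sqrt d$. So (4) gives the last claim, with $c_0=c_1/5$. ∎

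## D Proof of Theorem 4.1

Let $D^*=D(\mu,\mathbf p)$. We claim that, for small $\eta>0$, the conditions
$$
\mu'(B)\ge1-\eta,\qquad D(\mu',\mathbf p')\le D^*+\eta,\qquad W_1(\mathbf p',\mathbf p)\le\eta \tag{11}
$$
force the critic at $(\mu',\mathbf p')$ to have a positive outward derivative on $\partial B$. Otherwise, take a convergent sequence of counterexamples with $\eta\to0$. The limit of the $\mu'$ minimizes $D(\cdot,\mathbf p)$ over $\mathcal P(B)$. Critics are continuous in $C^1$, so this contradicts stability.

Decrease $\eta$ so that $(1+\sqrt d)\eta\le\varepsilon$. Since $\mu(\operatorname{int}B)=1$, the conditions (11) hold on some neighborhood $\mathcal N_1\times\mathcal N_2$ of $(\mu,\mathbf p)$.

Consider the paths that start in $B$. They carry mass at least $1-\eta$. Let $t_1$ be the supremum of the times up to which they all stay in $B$, and suppose that $t_1<\infty$. Then (11) holds at time $t_1$, because $B$ is closed and the loss is nonincreasing. By continuity, $-\nabla f_t$ points strictly inward on $\partial B$ during an interval $[t_1,t_1+h]$. No path can leave $B$ during that interval, which is a contradiction. Hence $\mu_t(B)\ge1-\eta$ for all $t$. Testing against $\operatorname{dist}(\cdot,U)$ proves the first claim.

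If $\mu_0(B)=1$, these paths carry all the mass under every $\mathbf q_t$. The same argument then proves the second claim.

For the third claim, minimize the particle loss over the compact set $B^N$. For large $N$, some empirical measure on $B$ lies in $\mathcal N_1$, so the minimizer satisfies (11). The gradient of the particle loss in $x_i$ is $\nabla f(x_i)/N$. A particle on $\partial B$ could therefore lower the loss by moving inward. Thus the minimizer lies in the interior of $B^N$, and it is a local minimizer on $X^N$. ∎

## E Proof of Theorem 4.2

In this appendix, constants may depend on $D$, and $\|\cdot\|_*$ is the norm of $\mathcal H^*$. Let $\mu,\nu\in\mathcal P(z+rK)$ and $\sigma=\mu-\nu$. Taylor's theorem gives $\sigma=\tau+e$, where
$$
\tau(u)=\sum_{1\le|\alpha|\le m}\frac{\partial^\alpha u(z)}{\alpha!}\int(x-z)^\alpha\,d\sigma,\qquad\|\tau\|_*\ge\frac{r^m\Delta_r}{C},\qquad\|e\|_*\le Cr^{m+1}.
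$$
If $\Delta_r\ge r/\kappa$, then $\|e\|_*\le C\kappa\|\tau\|_*$. Up to an additive constant, the critic is
$$
f=\int_0^1\partial_\mu^2D(\nu+t\sigma,\nu)\,\sigma\,dt .
$$
As $r\to0$, the Hessians in this formula converge in operator norm to the Hessian at $(\delta_z,\delta_z)$, uniformly in $\mu$, $\nu$ and $t$. For small $\kappa$ and $r\le\kappa$, we thus obtain
$$
\|f\|\le C\|\tau\|_*,\qquad\int f\,d\sigma\ge\|\tau\|_*^2/C .
$$
These two bounds give (3), after decreasing $\kappa$ once more.

For the last statement, let $\mathcal F$ define the IPM. Let $\nu$ dominate a positive multiple of Lebesgue measure, and let $\sigma$ have bounded density and zero mass. For small $|t|$ and every $u\in\mathcal F$, we have $D(\nu+t\sigma,\nu)\ge t^2(\int u\,d\sigma)^2$. Hence
$$
\partial_\mu D(\nu,\nu)\,\sigma=0,\qquad\partial_\mu^2D(\nu,\nu)[\sigma,\sigma]\ge2\,\sigma(u)^2 .
$$
By density and continuity, both relations extend to all $\nu\in\mathcal P(X)$ and all zero-mass $\sigma\in\mathcal H^*$. Choose $z$ as in Appendix C, with $n=1$. Then every nonzero combination $\tau$ of the derivatives at $z$ has $\tau(u)\ne0$ for some $u\in\mathcal F$. ∎

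## F Proof of Theorem 4.3

**Regularity.** We use the implicit function approach of [19]. Put
$$
\mathcal T_\nu\psi(x)=-\lambda\log\big\langle\nu,\,e^{(\psi-c(x,\cdot))/\lambda}\big\rangle .
$$
Modulo constants, the dual potentials are the unique solution of $\phi=\mathcal T_\nu\psi$, $\psi=\mathcal T_\mu\phi$. They satisfy $d_{c,\lambda}(\mu,\nu)=\langle\nu,\psi\rangle+\langle\mu,\mathcal T_\nu\psi\rangle$; see [20].

Near a solution, this system is smooth in $(\phi,\psi)\in(\mathcal H/\mathbb R)^2$, in $\mu,\nu\in\mathcal H^*$ and in $\lambda$. Its derivative in the potentials is $(u,v)\mapsto(u+\Pi_1v,\ v+\Pi_2u)$. Here $\Pi_1$ and $\Pi_2$ are compact Markov operators, whose densities with respect to $\nu$ and $\mu$ are bounded below. They strictly contract oscillation, so the derivative is injective. By the Fredholm alternative it is invertible.

Thus $d_{c,\lambda}$ extends smoothly, jointly with $\lambda$. The envelope theorem gives $\partial_\mu d_{c,\lambda}=\phi$ and $\bar d_{c,\lambda}=(1-\lambda\partial_\lambda)d_{c,\lambda}$. Both losses are therefore regular.

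**The Hessians.** For a smooth symmetric functional $J$, consider $2J(\mu,\nu)-J(\mu,\mu)-J(\nu,\nu)$. On the diagonal, its first derivative in $\mu$ is zero and its Hessian in $\mu$ is $-2\partial_\mu\partial_\nu J$. At $\mu=\delta_z$ we have, modulo constants,
$$
\phi(x)=\tfrac12|x-z|^2-\lambda\log\big\langle\nu,\,e^{\langle x-z,\,\cdot-z\rangle/\lambda}\big\rangle .
$$
Differentiate this in $\nu$ at $\delta_z$, and write $v=\langle x-z,y-z\rangle$. The Hessians of $S_\lambda$ and $L_\lambda$ have the kernels
$$
2\lambda e^{v/\lambda}\qquad\text{and}\qquad(1-\lambda\partial_\lambda)\,2\lambda e^{v/\lambda}=2ve^{v/\lambda}.
$$
Each is a series $\sum_\alpha k_\alpha(x-z)^\alpha(y-z)^\alpha$ with $k_\alpha>0$ for all $|\alpha|\ge1$. Theorem 4.2 now gives the first claim.

**High dimension.** Apply Theorem 3.3(ii) to $S_1$ in dimensions two and three. Rescaling $z+rK$ to the unit cube changes the regularization weight to $(5r)^{-2}$. So there is an absolute $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, a trap exists on the unit cube in both dimensions. Since $\mathbf p\ge\bar\nu/2$, both the mass outside $\overline U$ and the mean distance to $U$ are bounded below by absolute positive constants.

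For general $d$, split the coordinates into blocks of size two or three. Take the products of the targets, of the trapped distributions and of the sets $U$. Potentials add for product marginals, so the critic is the sum of the block critics. By (9), it attains its minimum over $\overline U$ at every atom of $\mu$. By Step 5 of Appendix B, its Hessian is positive definite at these atoms.

For the quadratic cost on a compact set, $\mu\mapsto-d_{c,\lambda}(\mu,\mu)$ is strictly convex and $d_{c,\lambda}(\cdot,\mathbf p)$ is convex [20]. Hence $S_\lambda$ is strictly convex. By (2), $\mu$ is its unique minimizer over $\mathcal P(\overline U)$. Small balls around the atoms then serve as wells.

There are at least $d/3$ blocks. This gives $\mathbf p(\overline U)\le e^{-c_2d}$, and the distance bound follows as in Step 5 of Appendix B. ∎

## G Proof of Proposition 5.1

Consistency holds because $\mathcal F$ and the constants span $C^\infty(X)$. Let $\mu\ne\mathbf p$. We lower the loss while moving each sample by an arbitrarily small distance, which rules out a trap.

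The loss is $2\sqrt d$ times the distance between the means, plus a supremum over functions with $\nabla u(0)=0$. These functions are $\sqrt d$-Lipschitz on $X$. If the means differ, a small translation of $\mu$ therefore lowers the loss.

If the means agree, the loss is the second-order Zolotarev distance. Bołbotowski and Bouchitté [21] proved that this distance equals
$$
\min_\rho\ \operatorname{var}\rho-\tfrac12(\operatorname{var}\mu+\operatorname{var}\mathbf p). \tag{12}
$$
Here $\rho$ ranges over the measures that dominate both $\mu$ and $\mathbf p$ in convex order, and $\operatorname{var}$ is the trace of the covariance. Let $\rho$ attain the minimum. We use Strassen's theorem to realize convex order by martingale couplings.

Suppose first that $\rho=\mu$. Take $Z\sim\mu$ and $Y\sim\mathbf p$ with $\mathbb E[Z\mid Y]=Y$. For small $t>0$, the law $\mu'$ of $Z+t(Y-Z)$ dominates $\mathbf p$ and has smaller variance than $\mu$. Using $\rho=\mu'$ in (12) shows that $\mu'$ has smaller loss.

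Suppose now that $\rho\ne\mu$. Take $Z\sim\mu$ and $Y\sim\rho$ with $\mathbb E[Y\mid Z]=Z$, and a coordinate $i$ with $\Pr(Y_i\ne Z_i)>0$. Put
$$
V=\mathbb E\big[Y-Z\ \big|\ Z,\ \mathbf 1_{Y_i>Z_i}\big].
$$
Given $Z$, this vector is centered and takes at most two values. It is not almost surely zero. Choose $t(Z)\in(0,1]$ so that $|t(Z)V|$ is uniformly small. By Jensen's inequality, the law of $Z+t(Z)V$ is still dominated by $\rho$. Its variance exceeds that of $\mu$, so by (12) its loss is smaller. ∎
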